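\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmd}{MMD}
\newcommand{\mmdsqu}{\widehat{\mathrm{MMD}}{}_U^2}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\PY}{\mathbb{P}_Y}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nearly unbiased estimators for the power of MMD tests}
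\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of the squared maximum mean discrepancy (MMD) estimator on $m$ samples
can be estimated without bias from a minibatch of any size $n \ge 4$.
\citet{variance} suggest using this to gauge the power of a large test from a small batch.
We ask how small the batch can be if the power itself is to be estimated with small bias,
and show that the answer is $n \asymp m^{2/3}$.
Above this size, for every kernel and without any assumption on the distributions,
the exact power of the MMD permutation test has a nearly unbiased estimator
bounded by $\exp(\bigO(m^2/n^2))$.
For the Gaussian kernel, both the batch size and the exponent are optimal up to constant factors.
An average over $R$ minibatches of size $n$ can therefore predict the power of tests
of size up to order $n \sqrt{\min\{n, \log R\}}$, and in the worst case no further.
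\end{abstract}

We recall only what we need about kernel two-sample tests; \citet{gretton} give a full account.
Let $k$ be a measurable kernel,
let $X_1, \dots, X_m \sim \PX$ and $Y_1, \dots, Y_m \sim \PY$ be independent, with $m \ge 2$,
and write $U_i := (X_i, Y_i)$. The $U$-statistic estimator of $\mmd^2(\PX, \PY)$ is
\[
  \mmdsqu := \frac{1}{m(m-1)} \sum_{i \ne j} h(U_i, U_j),
  \qquad
  h(U_i, U_j) := k(X_i, X_j) + k(Y_i, Y_j) - k(X_i, Y_j) - k(X_j, Y_i).
\]
Call its variance $V_m$.

A test compares a statistic $T$ with its values $T_1, \dots, T_B$ on $B$ independent resamples of the data.
We treat two standard versions together.
In the \emph{swap test}, or wild bootstrap, $T = \mmdsqu$,
and a resample exchanges $X_i$ with $Y_i$ for all $i$ in a uniformly random subset of $[m] := \{1, \dots, m\}$.
In the \emph{permutation test}, $T$ is the minimum variance unbiased estimator (MVUE) or the $V$-statistic,
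and a resample splits the $2m$ points uniformly at random into two samples of size $m$.
Either test rejects when
\begin{equation} \label{eq:test}
  1 + \#\{ \ell : T_\ell \ge T \} \le \alpha (B+1),
\end{equation}
and has level $\alpha$ \citep{hemerik}.
We assume $1/(B+1) \le \alpha < 1$,
and write $\pi_m = \pi_m(\PX, \PY)$ for the probability of rejection.

Kernels are commonly chosen by maximizing an estimate of $\mmd^2 / \sqrt{V_m}$,
which is a proxy for $\pi_m$ \citep{opt-mmd,liu}.
\citet{variance} estimate $V_m$ without bias from $n$ pairs, where $n$ need not equal $m$.
Their motivating example is a rough estimate of the power at $m = 2\,000$ from a minibatch with $n = 64$.
The ratio, however, has no unbiased estimator \citep{bfair}.
\citet{liu} prove that a regularized estimate of it converges as $n \to \infty$
when the variance is bounded below,
and \citet{wei} and \citet{zhong} extend the ratio and variance estimators to unequal sample sizes.
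None of these results says how large $n$ must be, relative to $m$,
for a minibatch estimate of the power to be nearly right on average.
This is what matters when many minibatches are averaged, since averaging does not remove bias.
We are not aware of earlier work on the question.

We answer it up to constant factors. Fix a bias tolerance $0 < \eps < (1-\alpha)/2$.
\begin{itemize}
\item For every kernel, if $C m^{2/3} \le n \le m$,
  some estimator on $n$ pairs has bias at most $\eps$ for $\pi_m$ under all distributions,
  and is bounded by $\exp(C m^2/n^2)$ (Theorem~\ref{thm:upper}).
\item For the Gaussian kernel and many others, and all large $m$,
  any estimator with that bias needs $n \ge c\, m^{2/3}$,
  and its expected absolute value can reach $c \exp(c\, m^2/n^2)$ (Theorem~\ref{thm:lower}).
\end{itemize}
The first result relies on estimating the power rather than its proxy:
for the normal approximation $\Phi(\mmd^2/\sqrt{V_m} - z)$,
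no batch size gives a smaller worst-case bias than a constant does (Proposition~\ref{prop:ratio}).
Our constants are not optimized, and $C$ depends on $B$ as well as $\eps$.
The results thus describe orders of growth in the worst case.
They do not rule out that a badly biased criterion ranks kernels well on a particular problem.

The link between bias and polynomial approximation is classical \citep[see][]{jiao},
as is extrapolation in the sample size by signed weights,
best known from the unseen species problem \citep{good,orlitsky}.
Our polynomials are modeled on those of quantum query complexity \citep{beals},
where $m^{2/3}$ is the cost of finding a repeated value in a list of length $m$ \citep{aaronson,ambainis}.
The bound $n \gtrsim m^{2/3}$ adapts an argument of \citet{zhandry}.
The estimator borrows from quantum walks \citep{ambainis,szegedy}
and quantum mean estimation \citep{kothari}, although no quantum computation is used below.
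The main new difficulty is that a test depends on the sign of a sum of order $m^2$ arbitrary real terms,
of unknown scale, which may have no moments and may cancel exactly.

Section~\ref{sec:expressions} expresses the power through such signs
and controls the cancellation.
Section~\ref{sec:estimators} builds the estimator,
and Section~\ref{sec:lower} gives the lower bounds and the final trade-off \eqref{eq:final}.

\section{Power expressions} \label{sec:expressions}

\subsection{Comparison with one resample} \label{sec:comparison}

Exchanging $X_i$ with $Y_i$ changes the sign of $h(U_i, \cdot)$.
If the $\ell$th resample of the swap test uses the set $S$, then $T - T_\ell$ is therefore a positive multiple of
\begin{equation} \label{eq:G}
  G_\ell := \sum_{i \in S} \sum_{j \notin S} h(U_i, U_j).
\end{equation}
The same holds for the permutation test.
Given the pooled sample, both the MVUE and the $V$-statistic $m^{-2} \sum_{i,j} h(U_i, U_j)$
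are decreasing affine functions of $\sum_{i,j} k(X_i, Y_j)$, so it suffices to consider the $V$-statistic.
A resample moves equally many points in each direction.
After reindexing the $Y$s, in a way that depends only on the resample,
it is a swap on some set $S$, and $T - T_\ell = 4 G_\ell / m^2$.

In both cases, then,
\begin{equation} \label{eq:power}
  \pi_m = \Pr\big( 1 + \#\{\ell : G_\ell \le 0\} \le \alpha(B+1) \big).
\end{equation}
Given the resamples, each $G_\ell$ has the form
\begin{equation} \label{eq:H}
  G = \one\tp H \one, \qquad H_{ij} = h(u_i, v_j), \qquad i \in [a],\ j \in [a'],
\end{equation}
where $a, a' \le m$ and the pairs $u_1, \dots, u_a, v_1, \dots, v_{a'}$ are i.i.d.

\subsection{Auxiliary inequalities}

For a set $A$ of indices, let $\Pi_A$ be the orthogonal projection
onto the vectors that are supported on $A$ and sum to zero.
Its range grows with $A$, and
\begin{equation} \label{eq:pairs}
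\begin{aligned}
  \abs{A} \, \norm{\Pi_A y}^2 &= \sum_{\{i,i'\} \subseteq A} (y_i - y_{i'})^2, \\
  \abs{A} \abs{A'} \, \norm{\Pi_A H \Pi_{A'}}_F^2
  &= \sum_{\{i,i'\} \subseteq A} \, \sum_{\{j,j'\} \subseteq A'} (H_{ij} - H_{ij'} - H_{i'j} + H_{i'j'})^2.
\end{aligned}
\end{equation}

Say that $\phi$ has \emph{kurtosis at most $\kappa$} if $\E \phi^4 \le \kappa (\E \phi^2)^2$.
Such bounds multiply.
Suppose $\xi, \xi'$ are independent, and $g(\xi, \xi')$ has kurtosis at most $\kappa$
in either argument whenever the other is fixed. Then Minkowski's inequality gives
\begin{equation} \label{eq:tensor}
  \E g^4
  \le \kappa \E_\xi \big( \E_{\xi'} g^2 \big)^2
  \le \kappa \big( \E_{\xi'} (\E_\xi g^4)^{1/2} \big)^2
  \le \kappa^2 (\E g^2)^2.
\end{equation}

We will use the Kolmogorov--Rogozin inequality \citep{rogozin}.
Let $Z_1, \dots, Z_M$ be i.i.d., let $t > 0$, and let $q := \sup_x \Pr(x \le Z_1 \le x + t)$.
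Then $\sum_l Z_l$ falls in any given interval of length $t$ with probability at most
an absolute constant times $(M(1-q))^{-1/2}$.
Since $\Pr(\abs{Z_1 - Z_2} > t) \le 1 - q^2 \le 2(1-q)$, there is an absolute constant $C_0$ such that
\begin{equation} \label{eq:KR}
  \Pr(\abs{Z_1 - Z_2} > t) \ge \gamma
  \quad\Longrightarrow\quad
  \sup_x \Pr\big( \abs{Z_1 + \dots + Z_M - x} \le t \big) \le \frac{C_0}{\sqrt{M \gamma}}.
\end{equation}

The last tool is in the spirit of the deletion method \citep[see][]{janson}.

\begin{lemma} \label{lem:delete}
Take a family of subsets $e$ of a finite set, each of size at most four and with a weight $c_e \ge 0$.
Let $A$ be a random set containing each $e$ with probability $p > 0$,
and any two disjoint ones with probability at most $p^2$.
If $\Pr(\sum_{e \subseteq A} c_e \le t) \ge 1/2$,
then there is a set of at most $32/p$ elements
such that the sets $e$ avoiding it have total weight at most $2t/p$.
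\end{lemma}
\begin{proof}
Let $\mathcal F$ be the event in the hypothesis,
and call $e$ rare if $\Pr(e \subseteq A \mid \mathcal F) < p/2$.
Take a maximal family of disjoint rare sets, say $q$ of them, and let $Z$ count those contained in $A$.
Then $\E Z = qp$ and $\Var Z \le qp$, so
$(qp/2)^2 \le \E[(Z - qp)^2 \mid \mathcal F] \le 2qp$ and $q \le 8/p$.
No set avoiding their union is rare.
The total weight of such sets is thus at most $(2/p) \E[\sum_{e \subseteq A} c_e \mid \mathcal F] \le 2t/p$.
\end{proof}

\subsection{Size of a bilinear sum}

A few huge entries of $H$ can cancel exactly with constant probability,
so $\abs{G}$ need not be comparable to any norm of $H$.
The next lemma shows that, after centering, a bounded number of rows and columns are responsible.
It includes the case $G = 0$.

\begin{lemma} \label{lem:structure}
For each $\delta > 0$ there is an integer $K$, depending only on $\delta$, with the following property.
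In the setting \eqref{eq:H}, with probability at least $1 - \delta$
there are sets $I^* \subseteq [a]$ and $J^* \subseteq [a']$, together omitting at most $K$ indices, such that
\begin{equation} \label{eq:structure}
  \max\big\{ \norm{\Pi_{I^*} H \one},\ \norm{\Pi_{J^*} H\tp \one},\ \norm{\Pi_{I^*} H \Pi_{J^*}}_F \big\}
  \le K \abs{G}.
\end{equation}
\end{lemma}
\begin{proof}
The norms can only decrease when the sets shrink,
so we may treat them one at a time and intersect the resulting sets.
Put $\eta := \delta/9$ and $\gamma := \eta/256$, and let $M \ge 2$ be a large integer depending on $\eta$.
Each bound will fail with probability at most $3\eta$.

\emph{The third norm.}
If $a$ or $a'$ is below a suitable constant depending on $M$, omit all the rows or all the columns, respectively.
Otherwise form $M$ consecutive groups of $d := \lfloor a/M \rfloor$ rows
and $M$ consecutive groups of $d' := \lfloor a'/M \rfloor$ columns, possibly leaving some over.
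Let $t \ge 0$ be a $(1-\eta)$-quantile of $\Psi := \norm{\Pi_{[d]} H \Pi_{[d']}}_F$,
so that $\Pr(\Psi > t) \le \eta \le \Pr(\Psi \ge t)$.

Let $A, A'$ be independent uniformly random sets of $d$ rows and $d'$ columns.
Then $\norm{\Pi_A H \Pi_{A'}}_F$ has the law of $\Psi$.
By Markov's inequality, with probability at least $1 - 2\eta$ the matrix $H$ satisfies
$\Pr(\norm{\Pi_A H \Pi_{A'}}_F \le t \mid H) \ge 1/2$.
For such $H$, apply Lemma~\ref{lem:delete} to the sets made of two rows and two columns,
with the weights in \eqref{eq:pairs} and the threshold $d d' t^2$.
The condition on disjoint sets holds because sampling is without replacement.
As $a, a'$ are large, $p \ge (2M)^{-4}$, and at least $d$ rows and $d'$ columns survive. Hence
\[
  \norm{\Pi_{I^*} H \Pi_{J^*}}_F^2 \le 2 (2M)^4 t^2,
\]
with at most $32 (2M)^4$ indices omitted.
If $t = 0$ we are done. Otherwise it suffices to show $\Pr(\abs{G} \le t/2) \le \eta$.

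Let $\xi$ be a uniformly random vector with $d$ entries $+1$ and $d$ entries $-1$ on $[2d]$, and zeros elsewhere.
Then $\E \xi \xi\tp = \frac{2d}{2d-1} \Pi_{[2d]}$.
We can generate $\xi$ by matching $[2d]$ at random and signing each matched pair independently.
Given the matching, $\xi\tp y$ is a Rademacher sum of variance at most $2 \norm{\Pi_{[2d]} y}^2$,
so $\xi\tp y$ has kurtosis at most $12$.
Define $\xi'$ independently in the same way for the columns.
Given $H$, the variable $\xi\tp H \xi'$ has second moment at least $\Psi^2$,
and kurtosis at most $144$ by \eqref{eq:tensor}.
When $\Psi \ge t$, the Paley--Zygmund inequality shows that its absolute value exceeds $t/2$
with probability at least $1/256$.
Writing $Z_{ll'}$ for the sum of $H$ over row group $l$ and column group $l'$, exchangeability gives
\[
  \Pr\big( \abs{Z_{11} - Z_{21} - Z_{12} + Z_{22}} > t/2 \big)
  = \Pr\big( \abs{\xi\tp H \xi'} > t/2 \big) \ge \gamma.
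\]

Let $\mathbf u$ be the data in the first two row groups, and $\mathbf v$ all the column data.
Let $\mathcal G$ be the set of $\mathbf u$ given which the event on the left has probability at least $\gamma/2$.
Then $\Pr(\mathbf u \in \mathcal G) \ge \gamma/2$.
Write $Z_l$ for the sum of all entries in row group $l$.
Given $\mathbf u$, the difference $Z_1 - Z_2$ is the sum of the $M$ i.i.d.\ terms $Z_{1l'} - Z_{2l'}$
and an independent remainder. So for $\mathbf u \in \mathcal G$, \eqref{eq:KR} gives
\[
  \Pr( \abs{Z_1 - Z_2} \le t/2 \mid \mathbf u ) \le \beta := 2 C_0 / \sqrt{M \gamma}.
\]
By Fubini's theorem and Markov's inequality, all $\mathbf v$ outside a set of probability $2\beta$ satisfy
\[
  \Pr( \abs{Z_1 - Z_2} > t/2 \mid \mathbf v ) \ge \tfrac12 \Pr(\mathbf u \in \mathcal G) \ge \gamma/4.
\]
Given $\mathbf v$, the total $G$ is the sum of the i.i.d.\ terms $Z_1, \dots, Z_M$ and an independent remainder.
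A second use of \eqref{eq:KR} gives $\Pr(\abs{G} \le t/2) \le 3\beta$, which is at most $\eta$ for large $M$.

\emph{The first two norms.}
By symmetry consider the first, and condition on $\mathbf v$ throughout,
so that the entries of $H \one$ are i.i.d.
If $a$ is small, omit all rows.
Otherwise group the rows as above, and let $t$ be a $(1-\eta)$-quantile of $\norm{\Pi_{[d]} H \one}$.
With probability at least $1 - 2\eta$, Lemma~\ref{lem:delete} applied to pairs of rows
gives $\norm{\Pi_{I^*} H \one}^2 \le 2 (2M)^2 t^2$, with at most $32(2M)^2$ rows omitted.
If $t > 0$, the Paley--Zygmund inequality for $\xi\tp H \one$ gives $\Pr(\abs{Z_1 - Z_2} > t/2) \ge \gamma$,
and then \eqref{eq:KR} gives $\Pr(\abs{G} \le t/2) \le \beta \le \eta$.
\end{proof}

\section{Estimators of the power} \label{sec:estimators}

We will reproduce the test's decision on a sample of size $m$, in expectation, while reading only $n$ of its pairs.
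Throughout this section, fix positive integers $N$ and $s$ with
\begin{equation} \label{eq:params}
  b := N s, \qquad m / b \le \sqrt N.
\end{equation}
In the end $b$ will be of order $n$, and $N$ of order $m^2/n^2$.
The requirement $s \ge 1$ is what forces $n^3 \gtrsim m^2$.
Constants in $\bigO(\cdot)$ may depend on the accuracy parameters in each statement,
but never on $m$, $N$, $s$, the kernel or the data.

\subsection{Weighted simulation} \label{sec:simulation}

Regard the data as fixed.
A \emph{procedure} is a probability distribution over outputs, which may depend measurably on all the data.
Call it \emph{cheap} if there is a randomized algorithm that reads $\bigO(b)$ of the observations
and returns an output $o$ and a signed weight $W$, with $\abs{W} \le e^{\bigO(N)}$, such that
$\E[W \phi(o)]$ is the procedure's expectation of $\phi$, for every bounded measurable $\phi$ and every data set.
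This is quasi-probability sampling, as in \citet{pashayan}.

A bounded number of cheap procedures, each chosen according to the earlier outputs, form a cheap procedure:
run their algorithms in turn and multiply the weights.
We can therefore analyze procedures with ordinary probabilities, and return to signed weights only at the end.

Our procedures work on a finite space $\Omega = \Lambda^N$ with the uniform distribution,
where each element of $\Lambda$ is a list of at most $4s$ row or column indices of $H$.
Call a function on $\Omega$ \emph{local} if its value at $\omega$ can be computed
from the pairs listed in $\omega$ and a fixed set of $\bigO(b)$ further pairs.
Let $Q$ be the Markov operator on $L^2(\Omega)$ that redraws one uniformly chosen coordinate of $\omega$,
and let $L := \mathrm{Id} - Q$.
As $Q$ is an average of orthogonal projections, $0 \preceq L \preceq \mathrm{Id}$.
Moreover $L 1 = 0$, and the Efron--Stein inequality says that
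\begin{equation} \label{eq:gap}
  \inner{\phi}{L \phi} \ge \Var(\phi) / N.
\end{equation}
We identify a function with the operator of multiplication by it.

\begin{lemma} \label{lem:words}
Let $v$ be local with $\abs{v} \le 1$.
Let $\Theta$ be a linear combination of products of $\bigO(N)$ factors, each equal to $Q$ or $v$,
with known coefficients of total absolute value $e^{\bigO(N)}$.
Then $\inner{1}{\Theta 1}$ has an unbiased randomized estimate
that is bounded by $e^{\bigO(N)}$ and reads $\bigO(b)$ pairs.
\end{lemma}
\begin{proof}
Run the stationary chain $\omega_0, \omega_1, \dots$ with transition operator $Q$ for $\bigO(N)$ steps.
This reads $\bigO(b)$ pairs at the start and at most $4s$ at each step. Now use
$\inner{1}{v^{j_0} Q v^{j_1} \cdots Q v^{j_l} 1} = \E \prod_{i=0}^l v(\omega_i)^{j_i}$.
\end{proof}

To check the condition on coefficients, recall that a polynomial of degree $d$ bounded by one on $[0,1]$
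is bounded by $(3 + \sqrt8)^d$ on the unit disc, by the Bernstein--Walsh inequality.
Each of its coefficients thus has absolute value at most $6^d$.

\subsection{Sub-procedures}

The first sub-procedure finds the sign of a small mean.
Like that of \citet{kothari}, it encodes the mean in the spectrum of an operator;
the analysis resembles the effective spectral gap lemma of \citet{lee}.

\begin{lemma} \label{lem:sign}
Let $\eta, \rho \in (0,1)$. For each local $f$ and each $\sigma > 0$ there is a cheap procedure returning one bit.
If $\E f^2 \le \sigma^2$ and $\abs{\E f} \ge \rho \sigma / \sqrt N$,
the bit is the indicator of $\E f > 0$ with probability at least $1 - 2\eta$.
\end{lemma}
\begin{proof}
Let $\tau := \min\{\rho/2, \sqrt\eta\}$, and let $v$ be $\tau f / (\sigma \sqrt N)$ clipped to $[-1,1]$.
On $L^2(\Omega) \oplus L^2(\Omega)$ define
\[
  D := \begin{pmatrix} v & L^{1/2} \\ L^{1/2} & 0 \end{pmatrix},
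  \qquad e := \begin{pmatrix} 1 \\ 0 \end{pmatrix}.
\]
The operator $D$ is self-adjoint with $\norm{D} \le 2$.
Jackson's theorem, applied to a ramp of slope $N/\tau^2$, gives a polynomial $p : [-2,2] \to [0,1]$ of degree $\bigO(N)$
that is within $\eta$ of the indicator of $\lambda > 0$ whenever $\abs{\lambda} \ge \tau^2/(2N)$.
The procedure returns $1$ with probability $\theta := \inner{e}{p(D) e}$, which always lies in $[0,1]$.

The top left blocks $D_j$ of the powers $D^j$ satisfy $D_0 = \mathrm{Id}$, $D_1 = v$ and $D_j = v D_{j-1} + (\mathrm{Id} - Q) D_{j-2}$.
So Lemma~\ref{lem:words} gives an unbiased estimate $\hat\theta$.
Returning a fair bit, with weight $2\hat\theta$ if it is $1$ and $2(1 - \hat\theta)$ otherwise,
shows that the procedure is cheap.

Now assume the hypotheses on $f$, and put $\mu := \E v$.
Clipping moves a number $y$ by at most $y^2$, so it moves the mean by at most $\tau^2/N$.
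The mean before clipping has absolute value at least $2\tau^2/N$.
Thus $\mu$ has the sign of $\E f$, and $\abs{\mu} \ge \tau^2/N$.
Also $\Var v \le \tau^2/N$, so by \eqref{eq:gap} there is $\phi$ with $L^{1/2} \phi = v - \mu$ and $\norm{\phi} \le \tau$.
Then
\[
  (D - \mu) e = \begin{pmatrix} v - \mu \\ 0 \end{pmatrix} = D \begin{pmatrix} 0 \\ \phi \end{pmatrix}.
\]
An eigenvalue $\lambda$ with $\lambda/\mu \le 1/2$ has $\abs{\lambda} \le \abs{\lambda - \mu}$.
The projection of $e$ onto the span of the corresponding eigenspaces therefore has norm at most $\tau$.
At every other eigenvalue, $p$ is within $\eta$ of the correct bit.
The error probability is at most $\tau^2 + \eta \le 2\eta$.
\end{proof}

The second sub-procedure finds the unknown scale of a function, and a point where the function is large.
It combines priority sampling \citep{duffield} with a polynomial substitute for quantum maximum finding \citep{durr}.
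Fix $\kappa := 36^2$.

\begin{lemma} \label{lem:sample}
For each $\eta \in (0,1)$ there is a constant $C_\eta$ such that,
for each local $g$, some cheap procedure returns $\omega \in \Omega$ and $\sigma \ge 0$ as follows.
If $g \equiv 0$ then $\sigma = 0$.
If $g \not\equiv 0$ has kurtosis at most $\kappa N$, then for every $\cE \subseteq \Omega$,
\[
  \Pr\big( \E g^2 \le \sigma^2 \le C_\eta \E g^2 \big) \ge 1 - 2\eta,
  \qquad
  \Pr(\omega \in \cE) \le \eta + C_\eta \frac{\E[g^2 1_\cE]}{\E g^2}.
\]
\end{lemma}
\begin{proof}
For $t > 0$ put $v_t := \min\{1, g^2/t\}$, $x(t) := \E v_t$ and $L_t := L + v_t/N$.
The spectrum of $L_t$ lies in $[x(t)/(3N), 2]$.
Indeed, write $\phi = c + \phi_0$ with $\E \phi_0 = 0$.
Then $\abs{c} \sqrt{x(t)} \le \norm{v_t^{1/2} \phi} + \norm{\phi_0}$, so by \eqref{eq:gap},
\[
  x(t) \norm{\phi}^2 \le 3 \big( \norm{v_t^{1/2} \phi}^2 + \norm{\phi_0}^2 \big) \le 3N \inner{\phi}{L_t \phi}.
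\]
The squared Fej\'er kernel
\[
  p(\lambda) := \left( \frac{1 - \cos(N \arccos(1 - \lambda))}{N^2 \lambda} \right)^2
\]
is a polynomial of degree less than $2N$, with $p(0) = 1$ and $0 \le p(\lambda) \le \min\{1, 4/(N^2\lambda)^2\}$ on $[0,2]$.
Markov's inequality for polynomials gives $p(\lambda) \ge 1 - 4N^2\lambda$ there.
Since $\inner{1}{L_t 1} = x(t)/N$, the number $r(t) := \inner{1}{p(L_t) 1}$ satisfies
\begin{equation} \label{eq:r}
  \max\{0,\ 1 - 4N x(t)\} \le r(t) \le \min\{ 1,\ 36 / (N x(t))^2 \}.
\end{equation}
Set $r(0) := 0$.

As a reference distribution, take $(\omega, \zeta)$ uniform on $\Omega \times (0,1)$ and let $t := g(\omega)^2/\zeta$.
Then $\Pr(t > u) = x(u)$ for $u > 0$, and $t$ has no positive atoms.
On the event $t > u$, therefore, $x(t)$ is distributed as Lebesgue measure on $(0, x(u))$.
A \emph{trial} returns $(\omega, t)$ with density $N r(t)/12$ relative to the reference distribution.
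By \eqref{eq:r}, this has total mass at most $\frac{1}{12} \int_0^\infty \min\{1, 36/y^2\} \, dy = 1$.
With the remaining probability, the trial returns $(\omega^\circ, 0)$ for a fixed point $\omega^\circ$.

A trial is cheap.
Draw $(\omega, t)$ from the reference distribution,
and use Lemma~\ref{lem:words} to get an unbiased estimate $\hat r$ of $N r(t)/12$.
According to a fair coin, return $(\omega, t)$ with weight $2 \hat r$, or $(\omega^\circ, 0)$ with weight $2(1 - \hat r)$.

The procedure makes $q := \lceil 32 \kappa \log(1/\eta) \rceil$ independent trials,
keeps one with the largest $t$, and sets $\sigma^2 := t/(\kappa N)$.
If $g \equiv 0$, then $\sigma = 0$. Otherwise put $u_0 := \kappa N \E g^2$.
From $\min\{1, y\} \ge y - y^2/4$ and the kurtosis bound we get $N x(u_0) \ge 3/(4\kappa)$.
By \eqref{eq:r}, a single trial thus satisfies
\[
  \Pr(t > u_0) \ge \frac{1}{12} \int_0^{3/(4\kappa)} (1 - 4y) \, dy \ge \frac{1}{32\kappa},
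  \qquad
  \Pr(\omega \in \cE,\ t > u) \le \frac{N \E[g^2 1_\cE]}{u}.
\]
By the first bound, the kept trial has $t > u_0$ except with probability $\eta$.
Take $C_\eta := q/\eta$.
Summing the second bound over the trials, once with $(\Omega, C_\eta u_0)$ in place of $(\cE, u)$ and once with $u = u_0$,
gives the two claims.
\end{proof}

\subsection{Sign of a bilinear sum}

We estimate $G$ from a random submatrix, while treating some rows and columns exactly.
As in the algorithm of \citet{clarkson}, we enlarge the exact part in rounds,
until the exceptional indices of Lemma~\ref{lem:structure} that remain outside it no longer matter.

\begin{proposition} \label{prop:sign}
For each $\delta > 0$ there is a cheap procedure that, in the setting \eqref{eq:H},
returns the indicator of $G > 0$ with probability at least $1 - \delta$ over the data and its own randomness.
\end{proposition}
\begin{proof}
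Take $K$ from Lemma~\ref{lem:structure} with $\delta/2$, and put $\eta := \delta/(8K + 16)$.
Fix a matrix $H$ and sets $I^*, J^*$ satisfying \eqref{eq:structure}.
The procedure does not know these sets. We show that it errs on $H$ with probability at most $\delta/2$.

\emph{Random submatrices.}
We maintain sets $I$ and $J$ of rows and columns to be sampled, initially $[a]$ and $[a']$.
Whenever either has fewer than $b$ elements, we replace it by the empty set.
Let $\Lambda := I^{2s} \times J^{2s}$, dropping a factor if its set is empty.
A point of $\Omega$ supplies two lists of $b$ rows and two lists of $b$ columns.
From the first row list $i_1, \dots, i_b$, form the vector
\[
  w := \one_{[a] \setminus I} + \frac{\abs{I}}{b} \sum_{l=1}^b \one_{\{i_l\}},
\]
with $w = \one$ if $I$ is empty. Form $\tilde w$ from the second row list, and $z, \tilde z$ from the column lists. Define
\[
  f := w\tp H z, \qquad
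  g_1 := (w - \tilde w)\tp H (z - \tilde z), \qquad
  g_2 := w\tp H z - \tilde w\tp H \tilde z.
\]
Only $\bigO(b)$ indices will ever leave $I$ and $J$, so these functions are local.
The vector $w$ has mean $\one$ and covariance $(\abs{I}/b) \Pi_I$, and similarly for the others.
Hence $\E f = G$, and
\begin{align}
  \tfrac14 \E g_1^2 &= \frac{\abs{I}\abs{J}}{b^2} \norm{\Pi_I H \Pi_J}_F^2, \label{eq:g1} \\
  \tfrac12 \E g_2^2 = \Var f
  &= \frac{\abs{I}}{b} \norm{\Pi_I H \one}^2 + \frac{\abs{J}}{b} \norm{\Pi_J H\tp \one}^2
   + \frac{\abs{I}\abs{J}}{b^2} \norm{\Pi_I H \Pi_J}_F^2. \label{eq:g2}
\end{align}
Neither quantity increases when $I$ and $J$ shrink.

A linear function of $w - \one$ is a sum of $b$ i.i.d.\ centered terms,
each a function of an index uniform on at most $m$ values.
Each term has kurtosis at most $m$, so the sum has kurtosis at most $3 + m/b \le 4\sqrt N$.
An affine function of $(w, \tilde w)$ is an orthogonal sum of a constant and two such variables,
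so its kurtosis is at most $36 \sqrt N$ by the triangle and Cauchy--Schwarz inequalities.
By \eqref{eq:tensor}, each of $f, g_1, g_2$ has kurtosis at most $\kappa N$.

\emph{Submatrices avoiding the exceptional indices.}
Let $\cE$ be the event that all listed rows lie in $A := I \cap I^*$ and all listed columns in $A' := J \cap J^*$.
We claim that
\begin{equation} \label{eq:avoid}
  \E[g_1^2 1_\cE] \le \bigO(N G^2), \qquad
  \E[g_2^2 1_\cE] \le \bigO(N G^2 + \E g_1^2).
\end{equation}
We may suppose $\Pr(\cE) > 0$. Given $\cE$, the indices are independent and uniform on $A$ or $A'$.
If $I$ is nonempty, then so is $A$, and $\abs{I} \le (K+1)\abs{A}$.
In all cases, then, $w$ has conditional covariance $c \Pi_A$ with $c \le (K+1)\abs{I}/b \le (K+1)\sqrt N$.
Its conditional mean $\bar w$ is such that $\bar w - \one$ lies in the range of $\Pi_I$ and has norm at most $2K$.
Define $c'$ and $\bar z$ likewise. Then
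\begin{align*}
  \tfrac14 \E[g_1^2 \mid \cE] &= c c' \norm{\Pi_A H \Pi_{A'}}_F^2, \\
  \tfrac12 \E[g_2^2 \mid \cE] &= c \norm{\Pi_A H \bar z}^2 + c' \norm{\Pi_{A'} H\tp \bar w}^2 + c c' \norm{\Pi_A H \Pi_{A'}}_F^2.
\end{align*}
The terms with $c c'$ are $\bigO(N G^2)$ by \eqref{eq:structure}. Next,
$\norm{\Pi_A H \bar z} \le K \abs{G} + 2K \norm{\Pi_I H \Pi_J}_F$.
Since $J$ is empty or has at least $b$ elements,
\eqref{eq:g1} gives $c \norm{\Pi_I H \Pi_J}_F^2 \le (K+1) \E g_1^2$.
This bounds $c \norm{\Pi_A H \bar z}^2$ as required, and the remaining term is symmetric, proving \eqref{eq:avoid}.

\emph{Reducing the variance.}
A \emph{round with $g$} applies Lemma~\ref{lem:sample} to $g$, as defined by the current $I$ and $J$,
and removes all indices of the returned $\omega$ from $I$ and $J$.
We run $K+1$ rounds with $g_1$, and then $K+1$ rounds with $g_2$.

Call a round heavy if it starts with $\E g^2 > (C_\eta/\eta) \E[g^2 1_\cE]$.
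Given the past, a heavy round returns $\omega \notin \cE$ with probability at least $1 - 2\eta$,
and then it removes an index omitted from $I^*$ or $J^*$.
That can happen at most $K$ times.
So, except with probability $4\eta(K+1)$, each of the two phases contains a round that is not heavy.
By \eqref{eq:avoid} and monotonicity, $\E g_1^2 = \bigO(N G^2)$ from the end of the first phase onwards,
and then $\E g_2^2 = \bigO(N G^2)$ at the end of the second.
By \eqref{eq:g2}, we finish with
\[
  \E f^2 \le C_1 N G^2
\]
for a constant $C_1 > 1$ depending only on $\delta$.

\emph{The sign.}
Apply Lemma~\ref{lem:sample} to $f$, obtaining $\sigma$.
If $\sigma = 0$, return $0$.
Otherwise return the bit of Lemma~\ref{lem:sign}, with $\rho := (C_\eta C_1)^{-1/2}$.
If $G = 0$, then $f \equiv 0$ and the answer is correct.
If $G \ne 0$, then except with probability $2\eta$ we have $0 < \E f^2 \le \sigma^2 \le C_\eta C_1 N G^2$,
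and Lemma~\ref{lem:sign} errs with probability at most $2\eta$.
The total error probability is at most $(4K + 8)\eta = \delta/2$.
We used $2K + 4$ cheap procedures at most, so the whole procedure is cheap.
\end{proof}

\subsection{Final power estimator}

\begin{theorem} \label{thm:upper}
For each $\eps > 0$ and each $B$ there is a constant $C$ with the following property.
If $C m^{2/3} \le n \le m$, then for either test there is a function $\hat\pi$ of the kernel matrix
of $X_1, \dots, X_n, Y_1, \dots, Y_n$ such that, for every kernel and all $\PX, \PY$,
\begin{equation} \label{eq:upper}
  \abs{\E \hat\pi - \pi_m(\PX, \PY)} \le \eps,
  \qquad
  \abs{\hat\pi} \le \exp(C m^2 / n^2).
\end{equation}
\end{theorem}
\begin{proof}
Draw the $B$ resamples of the indices, which requires no data.
Apply Proposition~\ref{prop:sign} to each $G_\ell$ with $\delta = \eps/B$,
and let $o \in \{0,1\}$ be the decision that \eqref{eq:test} makes from the resulting bits.
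By \eqref{eq:power} and a union bound, $\abs{\Pr(o = 1) - \pi_m} \le \eps$.
This procedure is cheap.
So for some $C_2 = C_2(\eps, B) \ge 1$, its simulating algorithm reads at most $C_2 b$ observations,
and satisfies $\abs{W} \le e^{C_2 N}$ and $\abs{\E[W o] - \pi_m} \le \eps$.

Put $n_0 := n/C_2$ and $N := \lceil 4m^2/n_0^2 \rceil \le 5 m^2/n_0^2$.
For large enough $C$ we have $n_0^3 \ge 5m^2$, so $s := \lfloor n_0/N \rfloor \ge 1$.
Then $n_0/2 \le b \le n_0$, so \eqref{eq:params} holds and at most $n$ observations are read.

Whenever the algorithm asks for an $X$ or a $Y$ that it has not yet read, give it the next unused one from the minibatch.
Unread observations are independent of everything seen so far, so this leaves the law of $Wo$ unchanged.
The algorithm uses the observations only through kernel evaluations.
Let $\hat\pi$ be the expectation of $Wo$ over the algorithm's randomness.
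\end{proof}

\section{Lower bounds} \label{sec:lower}

An estimator now means any integrable statistic of $n$ pairs. It may depend on the kernel in any way.

\subsection{Functions of the ratio}

We first note why Theorem~\ref{thm:upper} has no analogue for the usual proxy.
The ratio is sensitive to events too rare to affect the test.

\begin{proposition} \label{prop:ratio}
Let $k$ be a Gaussian kernel on $\R$,
and let $\psi : [0, \infty) \to [0,1]$ be continuous, with limit $1$ at infinity.
For all $m \ge 2$ and all $n$, every estimator of $\psi(\mmd^2/\sqrt{V_m})$
has worst-case bias at least $(1 - \psi(0))/2$ over distributions with $V_m > 0$.
\end{proposition}
\begin{proof}
We may suppose that the bias is at most one.
For $\rho \in (0,1)$ and $t \in [0,1)$, take
$\PX = (1-\rho)\delta_0 + \rho\delta_1$ and $\PY = (1-\rho)\delta_t + \rho\delta_1$.
Here $h(U_1, U_2)$ is not constant, so $V_m > 0$.
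For each $t$, the estimator's mean is a polynomial in $\rho$ of degree at most $2n$, bounded by $2$ on $(0,1)$.
By Markov's inequality for polynomials, it is $16n^2$-Lipschitz.

Fix a small $\rho$. As $t \to 0$, $\mmd^2$ tends to zero and $V_m$ does not,
so we can fix $t > 0$ with the ratio as small as we like.
With this $t$, as $\rho' \to 0$, $V_m$ tends to zero and $\mmd^2$ does not,
so the ratio is as large as we like at some $\rho' < \rho$.
The two targets differ by nearly $1 - \psi(0)$, while the two means differ by at most $16 n^2 \rho$.
Let $\rho \to 0$.
\end{proof}

\subsection{Samples with collisions} \label{sec:collisions}

Call $k$ \emph{decaying} if, for each $\eta > 0$, there are arbitrarily large finite sets $\cD$
with $k(x,x) = 1$ and $\abs{k(x,y)} \le \eta$ for all distinct $x, y \in \cD$.
Every normalized translation-invariant kernel on $\R^d$ that vanishes at infinity is decaying,
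including the Gaussian, Laplace and Mat\'ern kernels.

Let $k$ be decaying, and let $\hat\pi$ have bias at most $\eps < (1-\alpha)/2$ for $\pi_m$
under all finitely supported distributions. Put
\[
  \Delta := 1 - \alpha - 2\eps, \qquad \lambda := \alpha\Delta/32, \qquad r_0 := \lceil \lambda m^2 \rceil.
\]
Assume $m \ge 10/\lambda$, and choose $\cD$ with $\abs{\cD} \ge m^2/\lambda$ and $\eta < m^{-2}$.
We use the small-range distributions of \citet{zhandry}:
$\PY$ is uniform on $\cD$, and $\PX$ is the empirical distribution of $r$ independent uniform points of $\cD$.

Each $X_i$ is then determined by a uniform label in $[r]$, and equality of labels defines a partition $\cA$ of $[n]$.
A given partition, with $\abs{\cA}$ parts, has probability $P_\cA(1/r)$, where
\[
  P_\cA(z) := z^{n - \abs{\cA}} \prod_{i=1}^{\abs{\cA} - 1} (1 - iz).
\]
After averaging over $\PX$, the law of the data given $\cA$ does not depend on $r$.
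So the average of $\E \hat\pi$ is $F(1/r)$, where
\begin{equation} \label{eq:F}
  F(z) := \sum_\cA \E[\hat\pi \mid \cA] \, P_\cA(z)
\end{equation}
is a polynomial of degree less than $n$.
The value $F(0)$ is $\E\hat\pi$ when $\PX = \PY$ is uniform on $\cD$. Thus
\begin{equation} \label{eq:bounded}
  -\eps \le F(0) \le \alpha + \eps, \qquad \abs{F(1/r) - F(0)} \le 4 \quad \text{for all integers } r \ge 1.
\end{equation}

We next show that the test on $m$ pairs is powerful when $r = r_0$.
The sum \eqref{eq:G} involves at most $m^2$ kernel values.
It is therefore positive if no $X$ equals a $Y$, and some $i \in S$ and $j \notin S$ share a label.
The first condition fails with probability at most $m^2/\abs{\cD}$.
In either test, $\abs{S}$ has mean $m/2$ and variance at most $m/4$,
so $\abs{S}(m - \abs{S}) \ge m^2/6$ except with probability $4/m$.
The events that $i$ and $j$ share a label are pairwise independent,
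so for such $S$, Chebyshev's inequality shows that none occurs with probability at most $6 r_0/m^2$. Altogether,
\[
  \Pr(G_\ell \le 0) \le \frac{m^2}{\abs{\cD}} + \frac{4}{m} + \frac{6 r_0}{m^2} \le 8\lambda.
\]
The test accepts only if at least $\lfloor \alpha(B+1) \rfloor \ge \alpha B/2$ of these events occur,
which by Markov's inequality has probability at most $16\lambda/\alpha = \Delta/2$. Hence
\begin{equation} \label{eq:jump}
  F(1/r_0) \ge 1 - \Delta/2 - \eps \ge \Delta/2, \qquad F(1/r_0) - F(0) \ge \Delta/2.
\end{equation}

A polynomial that is bounded at the reciprocals of the integers cannot rise this quickly unless its degree is large.
This is due to \citet{zhandry}. We prove a version that records which reciprocals are used.

\begin{lemma} \label{lem:interpolate}
Let $d \ge 1$ and $M \ge 4d^3$ be integers, and put $r_j := \lfloor M/j^2 \rfloor$ for $j \in [d]$.
If $p$ has degree at most $d$ and $\abs{p(1/r_j) - p(0)} \le A$ for all $j \in [d]$,
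then $\abs{p(z) - p(0)} \le 4AMz$ for $0 \le z \le 1/M$.
\end{lemma}
\begin{proof}
For $i \ne j$ we have $M \abs{i^{-2} - j^{-2}} \ge M/(i j^2) \ge 4d^2/j^2$.
Rounding therefore leaves
\[
  \abs{r_i - r_j} \ge M \abs{i^{-2} - j^{-2}} \Big( 1 - \frac{j^2}{4d^2} \Big) \ge M \abs{i^{-2} - j^{-2}} \, e^{-j^2/(2d^2)}.
\]
On $[0, 1/M]$, the $j$th Lagrange basis polynomial for the nodes $1/r_1, \dots, 1/r_d$ has absolute value at most
\[
  \prod_{i \ne j} \frac{r_j}{\abs{r_i - r_j}}
  \le e^{j^2/(2d)} \prod_{i \ne j} \frac{i^2}{\abs{i^2 - j^2}}
  = e^{j^2/(2d)} \frac{2 \, (d!)^2}{(d-j)! \, (d+j)!}
  = 2 e^{j^2/(2d)} \prod_{l=1}^j \Big( 1 - \frac{j}{d+l} \Big)
  \le 2.
\]
Interpolating $(p(z) - p(0))/z$ bounds its absolute value by $2A \sum_j r_j \le 4AM$.
\end{proof}

\subsection{Final bounds on batch size and variance}

\begin{theorem} \label{thm:lower}
Let $k$ be decaying, let $\Delta = 1 - \alpha - 2\eps > 0$, and let $m \ge 320/(\alpha\Delta)$.
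For either test, suppose that an estimator $\hat\pi$ on $n$ pairs
has $\abs{\E\hat\pi - \pi_m} \le \eps$ for all finitely supported $\PX, \PY$. Then
\begin{equation} \label{eq:lower}
  n \ge \frac{(\alpha\Delta^2)^{1/3}}{16} \, m^{2/3},
  \qquad
  \sup_{\PX, \PY} \E \abs{\hat\pi} \ge \frac{\Delta}{4} \, 2^{c \, m^2/n^2},
  \quad \text{where } c := 2^{-18} \alpha \Delta^2.
\end{equation}
\end{theorem}
\begin{proof}
Take $d = n$ and $M = 4n^3$.
Either $M > r_0$, or Lemma~\ref{lem:interpolate} applied to $F$,
with \eqref{eq:bounded} and \eqref{eq:jump}, gives $\Delta/2 \le 16M/r_0$.
In both cases $M \ge \Delta r_0/32$, so $n^3 \ge \alpha\Delta^2 m^2/4096$. This is the first bound.

For the second, call the supremum $\Gamma$, and now take $d := \lfloor c\, m^2/n^2 \rfloor$.
The first bound gives $d \le n$. It suffices to show $\Gamma \ge 2^d \Delta/2$.
For $d = 0$ this follows from \eqref{eq:jump}.
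Suppose instead that $d \ge 1$ and $\Gamma < 2^d \Delta/2$.
We will show that near zero, $F$ is then close to a polynomial of degree $d$.

Let $z_* := 1/\lceil 4n^2/d \rceil$, so that $d/(8n^2) \le z_* \le d/(4n^2)$ and $n z_* \le 1/4$.
For complex $z$ with $\abs{z} \le z_*$,
\[
  \abs{P_\cA(z)}
  \le P_\cA(z_*) \prod_{i=1}^{n-1} \frac{1 + i z_*}{1 - i z_*}
  \le e^{3 n^2 z_*/2} P_\cA(z_*)
  \le 2^d P_\cA(z_*).
\]
Because $1/z_*$ is an integer, $\sum_\cA \E[\abs{\hat\pi} \mid \cA] \, P_\cA(z_*) \le \Gamma$.
So $\abs{F} \le 2^d \Gamma$ on this disc, by \eqref{eq:F}.
Let $p$ be the Taylor polynomial of $F$ of degree $d$ at zero. Cauchy's estimates give
\[
  \abs{F(z) - p(z)} \le 2^d \Gamma \sum_{l > d} 4^{-l} \le \Delta/4 \qquad \text{for } 0 \le z \le z_*/4.
\]
Take $M := 64 d n^2 \ge 4d^3$.
All nodes of Lemma~\ref{lem:interpolate} are at most $2d^2/M \le z_*/4$, so the lemma applies to $p$ with $A = 5$.
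Either $M > r_0$, or \eqref{eq:jump} gives $\Delta/4 \le p(1/r_0) - p(0) \le 20M/r_0$.
In both cases $M \ge \Delta r_0/80$. But then
$d \ge \alpha\Delta^2 m^2/(163\,840\, n^2) > c\, m^2/n^2$, a contradiction.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine how far minibatch averaging can reach.
Let $m^*(n, R)$ be the largest $m$ for which some estimator on $n$ pairs, averaged over $R$ independent minibatches,
estimates $\pi_m$ with root mean squared error at most $\eps$ for all $\PX, \PY$.

\begin{corollary}
Let $k$ be decaying and $0 < \eps < (1-\alpha)/2$. For either test, all $n \ge 2$ and all $R \ge \eps^{-2}$,
\begin{equation} \label{eq:final}
  m^*(n, R) \asymp n \sqrt{\min\{ n, \log R \}},
\end{equation}
with constants depending only on $\alpha$, $\eps$ and $B$.
\end{corollary}
\begin{proof}
An estimator achieving this error has bias at most $\eps$ and variance at most $\eps^2 R$,
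so $\E\abs{\hat\pi} \le 2 + \eps\sqrt R$.
The two bounds in \eqref{eq:lower} give $m = \bigO(n^{3/2})$ and $m = \bigO(n \sqrt{\log R})$.

Conversely, running the test on each minibatch shows $m^* \ge n$.
Put $m := \lfloor c' n \sqrt{\min\{n, \log R\}} \rfloor$ for a small constant $c'$.
If $m \le n$ there is nothing more to prove. Otherwise $\log R \ge 1/c'^2$.
For small enough $c'$, Theorem~\ref{thm:upper} applies with tolerance $\eps/2$,
and its estimator has variance at most $R^{2Cc'^2} \le \sqrt R \le \eps^2 R/2$.
The average then has mean squared error at most $\eps^2$.
\end{proof}

\end{document}
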